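# Tight Adaptive Regret for Every Learner in Decentralized Online Convex Optimization, and the Price of a Single Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO) in changing environments. The black-box reduction of Wan (2025) charges each of the $n$ learners an effective delay of order $\rho^{-1/2}\log(nT)$, where $\rho$ is the spectral gap and $T$ is the horizon. We lower this delay to the network diameter $H=O(\rho^{-1/2}\log n)$, still using one gradient and one gossiped vector per round. With $O(\log H)$ gradients per round, we lower it further to $\Delta_i=(\frac1n\sum_j\sqrt{\delta_{ij}})^2$ for all learners $i$ at once, where $\delta_{ij}$ is the hop distance. The adaptive regret on intervals of length $\tau$ becomes $O(n\sqrt{\Delta_i\tau\log(eT/\tau)})$ for convex functions and $O(n\Delta_i\log T)$ for strongly convex functions. We prove matching lower bounds, including the logarithms, for every learner of every network. We also show that extra gradients are necessary. If a deterministic algorithm queries only the points it plays and gives all learners good static regret, then every learner pays for the full diameter in adaptive regret. For convex functions, the same holds for dynamic regret.

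**Keywords:** Online Convex Optimization, Decentralized Optimization, Adaptive Regret, Black-Box Reductions, Gradient Feedback

## 1. Introduction

In D-OCO, $n\ge2$ learners occupy the nodes of a connected graph. In round $t\in[T]$, learner $i$ plays a point $x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$ and is then given a convex local loss $f_{t,i}$. The round ends with one gossip step, in which neighbors average local variables using a given matrix $P$. Every learner is evaluated on the global loss $f_t=\sum_jf_{t,j}$.

One quantity covers the usual metrics for changing environments:

$$\mathrm R_i(\tau,C)=\sup\ \sum_{t\in I}\big(f_t(x_i(t))-f_t(u(t))\big).\tag{1}$$

The supremum is over loss sequences, intervals $I\subseteq[T]$ of length $\tau$, and comparators $u(t)\in\mathcal K$ whose path-length $\sum\|u(t)-u(t-1)\|$ within $I$ is at most $C$. For a randomized algorithm, the sum is replaced by its expectation. Thus $\mathrm R_i(T,0)$ is static regret, $\mathrm R_i(\tau,0)$ is adaptive regret, and $\mathrm R_i(T,C)$ is dynamic regret.

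To our knowledge, the best bounds on the last two metrics are those of Wan (2025), shown in Table 1. They exceed the known lower bounds by logarithmic factors in $n$ and $T$. Moreover, those lower bounds concern one specially chosen graph. They do not say what a given learner can achieve on a given network.

We answer this question, and the answer depends on the feedback. Let $\delta_{ij}$ be the hop distance, and define

$$H=\max_{i,j}\delta_{ij},\qquad \Delta_i=\Big(\frac1n\sum_{j=1}^n\sqrt{\delta_{ij}}\Big)^2\le H.$$

Call an algorithm *one-gradient* if learner $j$ observes only the value and a subgradient of $f_{t,j}$ at $x_j(t)$. The algorithm of Wan (2025) is of this kind.

**Table 1:** Regret of learner $i$, up to constants and with Lipschitz, domain, and curvature parameters suppressed. Section 3.5 gives matching lower bounds for the last two columns, together with their conditions. For the second row we quote the sharper, less efficient variant in Wan (2025).

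| Metric | Losses | Wan (2025) | Ours, one gradient | Ours, $O(\log H)$ gradients |
|---|---|---|---|---|
| Adaptive | convex | $n\rho^{-1/4}\sqrt{\tau\log T\log(nT)}$ | $n\sqrt{H\tau\log(eT/\tau)}$ | $n\sqrt{\Delta_i\tau\log(eT/\tau)}$ |
| Adaptive | strongly convex | $n\rho^{-1/2}\log T\log(nT)$ | $nH\log T$ | $n\Delta_i\log T$ |
| Dynamic | convex | $n\rho^{-1/4}\sqrt{T(1+C)\log(nT)}$ | $n\sqrt{HT(1+C)}$ | $n\sqrt{\Delta_iT(1+C)}$ |

Our first contribution is a reduction in which each group of learners is charged only for its own distance. Since $H=O(\rho^{-1/2}\log n)$, it removes the horizon from the communication overhead on every network. The gain can also be polynomial in $n$. On a star, $H=2$, while $\rho=O(1/n)$ for every admissible $P$.

Our second contribution is a set of lower bounds for every learner of every network. In particular, the factor $\sqrt{\log(eT/\tau)}$ cannot be avoided by an algorithm whose static regret has the optimal order.

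Our third contribution is a separation between the last two columns. With one gradient per round, a guarantee for one remote learner forces all learners to react as slowly as it does. Consider a clique with an attached path of $\lfloor n^{2/3}\rfloor$ nodes. Every clique learner has $\Delta_i=O(1)$, while $H=\Theta(n^{2/3})$. These learners therefore lose a factor $n^{1/3}$ for convex functions and $n^{2/3}$ for strongly convex functions.

## 2. Related Work

We first discuss the centralized problem and then the decentralized one.

### 2.1. Online Convex Optimization (OCO)

Hazan and Seshadhri (2009) obtain adaptive regret bounds by aggregating restarted experts. Daniely et al. (2015) make the bound depend on the interval length, and Jun et al. (2017) obtain $O(\sqrt{\tau\log T})$. Related trade-offs between time scales appear in Kapralov and Panigrahy (2011).

Dynamic regret originates with Zinkevich (2003), and Zhang et al. (2018) determine its order for convex functions. Cutkosky (2020) and Zhang et al. (2020) control both metrics together. Wang et al. (2026) give a dimension-free dynamic regret bound for strongly convex functions.

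### 2.2. Decentralized Online Convex Optimization (D-OCO)

Wan et al. (2024) combine blocking with accelerated gossip to obtain static regret $O(n\rho^{-1/4}\sqrt{T\log n})$ and $O(n\rho^{-1/2}\log n\log T)$ for convex and strongly convex functions. The closest work to ours is Wan (2025), which reduces adaptive and dynamic regret to delayed OCO. We keep its use of blocks and of interleaved copies of a base algorithm. Interleaving is due to Weinberger and Ordentlich (2002) and Joulani et al. (2013).

Later studies treat unknown delays (Qiu et al., 2026a), exp-concave losses (Qiu et al., 2026b), and compression (Yang et al., 2026). Their bounds concern static regret and are expressed through $\rho$. Van der Hoeven et al. (2022) obtain distance-dependent bounds in a different model, with one active learner per round and a single joint regret.

## 3. Main Results

We describe the reduction, supply its base algorithms, and then state the upper and lower bounds. Proofs are deferred to the appendices. All norms are Euclidean, and from now on $O(\cdot)$ hides only absolute constants.

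### 3.1. Assumptions

We work in the setting of Wan (2025).

**Assumption 1.** Each $f_{t,i}$ is $G$-Lipschitz on $\mathcal K$, and $\nabla f_{t,i}(x)$ denotes a subgradient of norm at most $G$.

**Assumption 2.** The set $\mathcal K$ is compact and convex, contains $0$, and has diameter $D>0$.

**Assumption 3.** For a known $\alpha\ge0$ and all $x,y\in\mathcal K$, we have $f_{t,i}(y)\ge f_{t,i}(x)+\langle\nabla f_{t,i}(x),y-x\rangle+\frac\alpha2\|y-x\|^2$.

**Assumption 4.** The matrix $P$ is symmetric, doubly stochastic, and positive semidefinite, with second largest eigenvalue $1-\rho<1$. Distinct learners $i,j$ are neighbors when $P_{ij}>0$.

Assumptions 1–3 imply $\alpha D\le2G$. Assumption 4 implies $H=O(\rho^{-1/2}\log n)$ by the argument of Chung et al. (1994). Namely, a rescaled Chebyshev polynomial of that degree in $P$ is at operator distance less than $1/n$ from $\frac1n\mathbf 1\mathbf 1^\top$, so all its entries are positive.

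### 3.2. Our Reduction from D-OCO to OCO

The factor $\log(nT)$ in Wan (2025) comes from driving the consensus error down to $O(1/T)$. We instead gather information at a root and distribute it back, a classical scheme (see Hendrickx et al., 2014). Rescaling lets us do this exactly with the prescribed matrix $P$.

**Lemma 1.** *Suppose all learners in a set $V$ are within distance $L$ of a root $c$. In $L$ gossip steps on one vector, the root can learn the exact sum of vectors held by $V$, or send an exact vector to all of $V$.*

Waiting for the whole network would cost every learner a delay of $H$. To do better, partition $[n]$ into groups $V_0,\dots,V_K$ of sizes $n_k\ge1$, with $n_0>n/2$. Give group $k$ an integer radius $L_k\ge\max\{1,\max_{j\in V_k}\delta_{cj}\}$. Each group has its own query point $y_k(t)$, which stays fixed on consecutive blocks of $2L_k$ rounds. The output of the procedure is $y_0(t)$.

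We tie these points together with the exact penalty $n_kG\|y_0-y_k\|$. Cutkosky and Orabona (2018) use a similar distance penalty to remove constraints. Let $s_k(t)$ be the unit vector along $y_0(t)-y_k(t)$, or zero if the points coincide. Put $g_k(t)=\sum_{j\in V_k}\nabla f_{t,j}(y_k(t))$ and

$$h_0(t)=g_0(t)+\sum_{k\ge1}n_kGs_k(t),\qquad h_k(t)=g_k(t)-n_kGs_k(t)\quad(k\ge1).$$

Let $y_{k,z}$ be the query point of group $k$ in its block $z$. The surrogate loss of that block is

$$\ell_{k,z}(v)=\langle b_{k,z},v\rangle+\frac\alpha2\|v-y_{k,z}\|^2,\qquad b_{k,z}=\frac1{2L_kn_k}\sum_{t\in\text{block }z}h_k(t).\tag{2}$$

Since $n_0>n/2$, we have $\|b_{k,z}\|\le2G$ for every $k$. Hence $\ell_{k,z}$ is $4G$-Lipschitz. The root chooses all query points, so it knows every $s_k(t)$ without communication.

**Algorithm 1** (Grouped reduction). The root keeps two copies of a deterministic OCO algorithm $\mathcal B$ for each group, one for odd blocks and one for even blocks. All groups run in parallel. Block $z$ of group $k$ proceeds as follows.

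1. In every round, each $j\in V_k$ queries $\nabla f_{t,j}(y_{k,z})$. The point $y_{k,1}$ is the commonly known initial decision of $\mathcal B$.
2. If $z\ge2$, the root uses the first $L_k$ rounds to collect the sum of $g_k(t)$ over block $z-1$. It gives $\ell_{k,z-1}$ to the copy responsible for that block.
3. The root obtains $y_{k,z+1}$ from the copy responsible for block $z+1$ and sends it to $V_k$ in the last $L_k$ rounds.

The horizon of a copy is the number of complete blocks assigned to it. A final incomplete block uses the point $0$.

**Theorem 1.** *Let $B(Z,\zeta,C)\ge0$ bound the regret of $\mathcal B$ on losses of the form (2), for horizons at most $Z$, intervals of length at most $\zeta$, and path-length at most $C$. Under Assumptions 1–4, for any interval and comparators as in (1),*

$$\sum_{t\in I}\big(f_t(y_0(t))-f_t(u(t))\big)\le\sum_{k=0}^Kn_k\Gamma(L_k),$$

*where*

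$$\Gamma(L)=\min\Big\{2GD\tau,\ 4L\,B\big(\lceil\tfrac T{4L}\rceil,\lceil\tfrac\tau{4L}\rceil,C\big)+4LG(2D+C)\Big\}.$$

*If $I=[T]$, then $B$ only needs to bound regret over the whole horizon of $\mathcal B$.*

We use Algorithm 1 in two ways.

**The flat reduction** has a single group $V_0=[n]$ with $L_0=H$, and everyone plays $y_0(t)$. It is one-gradient and gossips one vector of $\mathbb R^d$ per round.

**The layered reduction** is defined as follows. Let $\mathrm{rad}(v)$ be the smallest radius of a ball around $v$ containing more than $n/2$ learners. Choose a root $c$ that minimizes it. Let $L(j)$ be the smallest number $2^m\mathrm{rad}(c)$, with integer $m\ge0$, that is at least $\delta_{cj}$.

For each value $L$ taken by $L(\cdot)$, run Algorithm 1 with learner $j$ placed in the group of radius $\max\{L,L(j)\}$. The group of radius $L$ is $V_0$. Learner $i$ plays the output of the run with $L=L(i)$, which it knows because it belongs to $V_0$ in that run. There are at most $1+\lceil\log_2H\rceil$ runs, each requiring one gradient per learner and round.

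**Lemma 2.** *For every concave nondecreasing $\phi:[0,\infty)\to[0,\infty)$, the run used by learner $i$ satisfies $\sum_kn_k\phi(L_k)\le10\sum_j\phi(\delta_{ij})$.*

**Remark 1.** The layered reduction uses the given matrix $P$ to compute distances, and its gossip step carries $O(\log^2(2H))$ vectors. The flat reduction needs only a designated root and an upper bound on $H$, which then replaces $H$ in its guarantees. Unlike the algorithm of Wan (2025), neither treats all learners symmetrically. We assume exact arithmetic, as the scaling weights in Lemma 1 can be small.

### 3.3. Two Base Algorithms

For convex functions, we combine dyadic restarts (Daniely et al., 2015), a grid of step sizes (Zhang et al., 2018), and Prod with multiple learning rates (Gaillard et al., 2014).

**Lemma 3.** *For $\alpha=0$, there is a base algorithm such that, for all $\zeta\le Z$ and $C\ge0$,*

$$B(Z,\zeta,C)=O\big(GD\sqrt{\zeta(\ln(eZ/\zeta)+C/D)}\big).$$

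For strongly convex functions, Theorem 1 with a standard base algorithm gives the mean distance $\frac1n\sum_j\delta_{ij}$, which can be much larger than $\Delta_i$. To improve it, we let distant groups use some of the curvature of $V_0$. This requires a base algorithm that accepts hints. Ours uses the restart scheme of Hazan and Seshadhri (2009).

**Lemma 4.** *Fix $\nu,M>0$. Suppose that in each round $z\in[Z]$, a learner sees a hint $p_z\in\mathcal K$, plays $y_z\in\mathcal K$, and then sees $b_z$ with $\|b_z\|\le M$. There is a deterministic algorithm such that, for every interval $J$ and every $u\in\mathcal K$,*

$$\sum_{z\in J}\big(\langle b_z,y_z-u\rangle+\nu\|y_z-p_z\|^2-\nu\|u-p_z\|^2\big)\le\frac{3M^2\ln(eZ)}\nu.$$

The bound has no term $\nu D^2$, so a distant group can use a large $\nu$.

### 3.4. Theoretical Guarantees on Adaptive Regret and Dynamic Regret

Given $\tau$ and $C$, write

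$$\Lambda=\ln(eT/\tau)+C/D,\qquad\Phi(L)=\min\{\tau,\sqrt{L\tau\Lambda}\}.$$

**Theorem 2.** *Under Assumptions 1–4 with $\alpha=0$, use the base algorithm of Lemma 3. Simultaneously for all $i$, $\tau$, and $C$, the layered reduction ensures*

$$\mathrm R_i(\tau,C)=O\Big(GD\sum_{j=1}^n\Phi(\delta_{ij})\Big)=O\big(nGD\sqrt{\Delta_i\tau\Lambda}\big),$$

*and the flat reduction ensures $\mathrm R_i(\tau,C)=O(nGD\,\Phi(H))$.*

**Theorem 3.** *Under Assumptions 1–4 with $\alpha>0$, use the base algorithm of Lemma 4, configured as in Appendix E. For all $i$ and $\tau$, the layered reduction ensures*

$$\mathrm R_i(\tau,0)=O\Big(\frac{nG^2}\alpha\Delta_i\ln(eT)\Big).$$

*The flat reduction ensures the same bound with $H$ in place of $\Delta_i$.*

**Remark 2.** Wan (2025, Remark 2) leaves dynamic regret for strongly convex functions open. Theorem 3 of Wang et al. (2026) gives a centralized algorithm with whole-horizon regret $O(\frac{G^2}\alpha\ln(eZ)+(G^4ZC^2/\alpha)^{1/3}\ln^{4/3}(eZ))$ on Lipschitz strongly convex losses. Insert it into Theorem 1, and use $\alpha D\le2G$ and $\min\{2GDT,4LGC\}\le4(G^2T/\alpha)^{1/3}(LGC)^{2/3}$. Lemma 2 then gives

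$$\mathrm R_i(T,C)=O\Big(\sum_j\Big[\frac{G^2\delta_{ij}}\alpha\ln(eT)+\Big(\frac{G^4\delta_{ij}^2TC^2}\alpha\Big)^{1/3}\ln^{4/3}(eT)\Big]\Big).$$

We do not claim that this additional bound is tight for every learner.

### 3.5. Lower Bounds

The following results hold on every network and allow arbitrary messages between neighbors once per round. Let $c_0>0$ be a sufficiently small absolute constant, and let $\bar{\mathrm R}=\max_j\mathrm R_j(T,0)$.

**Theorem 4.** *Let $\alpha=0$. For every $\mathcal K$, every possibly randomized algorithm with full access to its local losses, and all $i,\tau,C$,*

$$\mathrm R_i(\tau,C)\ge c_0GD\sum_j\Phi(\delta_{ij})-16(\tau/T)^{3/4}\,\mathrm R_i(T,0).$$

*If $\Lambda$ is replaced by $1+C/D$, the bound holds without the subtracted term.*

**Theorem 5.** *Let $\alpha=0$, $d\ge2$, and $\mathcal K=\{x:\|x\|\le D/2,\ x^{(1)}\ge0\}$. For every deterministic one-gradient algorithm, every learner $i$, and all $\tau,C$,*

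$$\mathrm R_i(\tau,C)\ge c_0\,nGD\,\Phi(H)-16(\tau/T)^{3/4}\,\bar{\mathrm R}.$$

Some condition on static regret is needed, because gradient descent tuned to a single $\tau$ avoids the logarithm. Suppose static regret is at most $A\,nGD\sqrt{\Delta_iT}$ in Theorem 4, or $A\,nGD\sqrt{HT}$ in Theorem 5. Our reductions satisfy these bounds with an absolute constant $A$. For $L\le H$,

$$(\tau/T)^{3/4}\sqrt{LT}\le\Phi(L)\max\{\Lambda^{-1/2},(H^2/T)^{1/4}\}.$$

Once $\Lambda$ and $T/H^2$ exceed a constant depending only on $A$, the subtracted terms are therefore at most half of the main terms. Both bounds of Theorem 2 are then tight for every learner. For bounded $\Lambda$, the last statement of Theorem 4 still matches the layered reduction.

**Theorem 6.** *Let $\alpha>0$, $d\ge2$, and let $\mathcal K$ be the ball of radius $G/(8\alpha)$ around $0$.*

*(a) Every possibly randomized algorithm satisfies, for all $i$ and $\tau$,*

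$$\mathrm R_i(\tau,0)\ge\frac{nG^2\Delta_i}{640\alpha}\ln\Big(1+\frac\tau{10H}\Big).$$

*(b) Let $H'=\lceil H/2\rceil$, and let $k\ge1$ be an integer with $kH'\le T$. If a deterministic one-gradient algorithm has $\bar{\mathrm R}\le2^{-4k-38}nG^2T/\alpha$, then every learner $i$ has*

$$\mathrm R_i(kH',0)\ge\frac{nG^2Hk}{512\alpha}.$$

If $\bar{\mathrm R}\le(nG^2/\alpha)\sqrt{HT}$ and $T/H$ is large enough, part (b) applies with $k=\lfloor\frac18\log_2(T/H)\rfloor-10$. Thus, for sufficiently large $T\ge H^2$, parts (a) and (b) match the two bounds of Theorem 3 on $\max_\tau\mathrm R_i(\tau,0)$.

## 4. Conclusion

We have reduced the effective delay for D-OCO in changing environments from $\rho^{-1/2}\log(nT)$ to $H$ with one gradient, and to $\Delta_i$ with logarithmically many. Both quantities are tight for the adaptive regret of every learner, under the conditions of Section 3.5. Our one-gradient lower bounds use deterministic algorithms and nonsmooth losses. It remains open whether randomization or smoothness removes the separation.

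## References

- F. Chung, V. Faber, and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.
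- J. Hendrickx, R. Jungers, A. Olshevsky, and G. Vankeerberghen. Graph diameter, eigenvalues, and minimum-time consensus. *Automatica*, 2014.
- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.
- M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- H. Qiu, M. Zhang, and J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026a.
- H. Qiu, M. Zhang, and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026b.
- D. van der Hoeven, H. Hadiji, and T. van Erven. Distributed online learning for joint regret with communication constraints. *ALT*, 2022.
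- Y. Wan. Black-box reductions for decentralized online convex optimization in changing environments. *COLT*, 2025.
- Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173, 2024.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- L. Zhang, S. Lu, and T. Yang. Minimizing dynamic regret and adaptive regret simultaneously. *AISTATS*, 2020.
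- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** A zero diagonal entry of a positive semidefinite matrix forces a zero row, so every $P_{jj}$ is positive. Hence $w_j=(P^L)_{cj}=(P^L)_{jc}>0$ for $j\in V$.

To collect vectors $v_j$, each $j\in V$ starts from $v_j/w_j$, and all other learners start from zero. After $L$ steps the root holds $\sum_{j\in V}v_j$. To send $v$, the root starts from $v$, and all others start from zero. Learner $j$ ends with $w_jv$ and divides by $w_j$.

The weights themselves can be learned by sending a known unit vector during the idle first half of block 1. ∎

**Lemma 2.** The majority balls around $i$ and $c$ intersect, so $\delta_{ci}\le\mathrm{rad}(c)+\mathrm{rad}(i)\le2\,\mathrm{rad}(i)$. Therefore

$$\max\{L(i),L(j)\}\le\max\{\mathrm{rad}(c),2\delta_{ci},2\delta_{cj}\}\le4\,\mathrm{rad}(i)+2\delta_{ij}.$$

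Since $\phi$ is nondecreasing and subadditive,

$$\sum_kn_k\phi(L_k)\le4n\phi(\mathrm{rad}(i))+2\sum_j\phi(\delta_{ij}).$$

At least $n/2$ learners satisfy $\delta_{ij}\ge\mathrm{rad}(i)$. Hence $n\phi(\mathrm{rad}(i))\le2\sum_j\phi(\delta_{ij})$, which gives the claim. ∎

## Appendix B. Proof of Theorem 1

Define the share of group $k$ in round $t$ by

$$r_k(t,u)=\sum_{j\in V_k}\big(f_{t,j}(y_0(t))-f_{t,j}(u)\big)+\langle h_k(t)-g_k(t),y_0(t)-u\rangle.$$

Since $\sum_k(h_k-g_k)=0$, the shares sum to $f_t(y_0(t))-f_t(u)$. Since $\|h_k-g_k\|\le n_kG$, each share is $2n_kG$-Lipschitz in $u$. It vanishes at $u=y_0(t)$, so

$$r_k(t,u)\le2n_kG\|y_0(t)-u\|.\tag{3}$$

For $k\ge1$ and $j\in V_k$, Assumptions 1 and 3 give, with $t$ suppressed in the points,

$$f_{t,j}(y_0)-f_{t,j}(u)\le G\langle s_k,y_0-y_k\rangle+\langle\nabla f_{t,j}(y_k),y_k-u\rangle-\tfrac\alpha2\|y_k-u\|^2.$$

Sum over $j\in V_k$ and subtract $n_kG\langle s_k,y_0-u\rangle$ to obtain

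$$r_k(t,u)\le\langle h_k,y_k-u\rangle-\tfrac{\alpha n_k}2\|y_k-u\|^2.$$

For $k=0$, this follows directly from Assumption 3. Thus every complete block satisfies

$$\sum_{t\in\text{block }z}r_k(t,u)\le2L_kn_k\big(\langle b_{k,z},y_{k,z}-u\rangle-\tfrac\alpha2\|y_{k,z}-u\|^2\big)=2L_kn_k\big(\ell_{k,z}(y_{k,z})-\ell_{k,z}(u)\big).\tag{4}$$

Fix $k$. By (3), its total share on $I$ is at most $2n_kGD\tau$. This is the first entry of $\Gamma$. The second entry is the sum of three contributions.

- At most $4L_k$ rounds of $I$ lie outside the complete blocks contained in $I$. By (3), they contribute at most $8n_kL_kGD$.
- In each complete block, replace $u(t)$ by its value in the first round of the block. By Lipschitz continuity, this costs at most $4n_kL_kGC$ in total.
- The complete blocks assigned to either copy form an interval of at most $\lceil\tau/(4L_k)\rceil$ of its rounds. Its comparators are a subsequence of $u$, so their path-length is at most $C$. By (4), each copy contributes at most $2L_kn_kB(\lceil T/(4L_k)\rceil,\lceil\tau/(4L_k)\rceil,C)$.

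Summing over $k$ proves the bound. If $I=[T]$, each copy is evaluated on its whole horizon. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 2

**Lemma 3.** Rescale so that $D=1$ and the loss vectors satisfy $\|b_z\|\le1$. For each dyadic interval $J\subseteq[Z]$ and each integer $0\le a\le\log_2|J|$, create an expert $E=(J,a)$. It is active on $J$ and runs projected gradient descent with step size $\gamma=2^a/\sqrt{|J|}$.

Against comparators of path-length $C_J\le|J|-1$ on $J$, the usual telescoping argument (Zinkevich, 2003) bounds its regret by $(1+2C_J)/(2\gamma)+\gamma|J|/2$. For the value of $a$ with $2^a\le\sqrt{1+C_J}<2^{a+1}$, this is at most $3\sqrt{|J|(1+C_J)}$.

Give $E$ the initial weight $w_E=\pi_E=2^{-a-2}(|J|/Z)^2$. These weights sum to at most one. Set

$$\eta_E=\min\{1/2,\sqrt{\ln(1/\pi_E)/|J|}\}.$$

In round $z$, play the average $y_z$ of the active points $x_{E,z}$ with coefficients proportional to $\eta_Ew_E$. Then multiply each active weight by $1+\eta_E\langle b_z,y_z-x_{E,z}\rangle$.

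This update preserves the total weight, so $w_E\le1$ throughout. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the regret to $E$ on $J$ is at most $\ln(1/\pi_E)/\eta_E+\eta_E|J|$. If $\eta_E<1/2$, this equals $2\sqrt{|J|\ln(1/\pi_E)}$. Otherwise, the trivial bound $|J|$ is at most that quantity.

For the chosen $a$, we have $\ln(1/\pi_E)\le2\ln(eZ/|J|)+C$. The total regret on $J$ is therefore at most $6\sqrt{|J|(\ln(eZ/|J|)+C)}$.

An interval of length at most $\zeta$ splits into dyadic intervals, with at most two of each length. A piece of length $x\zeta$ contributes at most

$$6\sqrt{x(1+\ln(1/x))}\,\sqrt{\zeta(\ln(eZ/\zeta)+C)}.$$

The first factor has a bounded sum over any geometric sequence in $(0,1]$ with ratio $1/2$. ∎

**Theorem 2.** We show that $\Gamma(L)=O(GD\,\Phi(L))$. If $L\Lambda\ge\tau$, use $\Gamma(L)\le2GD\tau$.

Otherwise $L<\tau$. Then $\zeta=\lceil\tau/(4L)\rceil\le5\tau/(4L)$ and $\lceil T/(4L)\rceil/\zeta\le5T/\tau$. Lemma 3 gives $4LB=O(GD\sqrt{L\tau\Lambda})$. Also,

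$$4LG(2D+C)\le8GDL\Lambda\le8GD\sqrt{L\tau\Lambda}.$$

Theorem 1 now gives the flat bound. Lemma 2 with $\phi=\Phi$ gives the layered bound. ∎

## Appendix D. Proof of Lemma 4

Let $\varphi_z(v)=\langle b_z,v\rangle+\nu\|v-p_z\|^2$. We must bound the interval regret on these losses.

Start one expert in every round $s$, and for this expert write $F_z=\sum_{r=s}^z\varphi_r$. In round $z\ge s$, it computes the minimizer $v_z$ of $F_z-\langle b_z,\cdot\rangle$ over $\mathcal K$. This objective is known before $b_z$ is revealed. With $m=z-s+1$, strong convexity gives, for all $v\in\mathcal K$,

$$F_z(v)\ge F_z(v_z)+\nu m\|v-v_z\|^2-M\|v-v_z\|\ge\min_{\mathcal K}F_{z-1}+\varphi_z(v_z)-\frac{M^2}{4\nu m}.$$

Telescoping bounds the regret of the expert by $M^2\ln(eZ)/(4\nu)$ on every interval starting at $s$.

Next, move $v_z$ toward $p_z$ until it is within distance $M/(2\nu)$, and call the result $\hat v_z\in\mathcal K$. Beyond this distance, the radial derivative of $\varphi_z$ is nonnegative. Hence $\varphi_z(\hat v_z)\le\varphi_z(v_z)$.

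On the ball of radius $M/(2\nu)$ around $p_z$, we have $\|\nabla\varphi_z\|\le2M$ and $\nabla^2\varphi_z=2\nu I$. Thus $e^{-\eta\varphi_z}$ is concave there for $\eta=\nu/(2M^2)$.

Give each expert initial weight $1/Z$, and let $y_z$ be the weighted mean of the points $\hat v_z$ of the experts already started. Multiply each of their weights by $\exp(\eta(\varphi_z(y_z)-\varphi_z(\hat v_z)))$. By concavity, the total weight never increases. The regret to any expert since its start is therefore at most $(\ln Z)/\eta=2M^2(\ln Z)/\nu$. Adding the two bounds proves the lemma. ∎

## Appendix E. Proof of Theorem 3

Consider one run of Algorithm 1, and let $S=\sum_kn_k\sqrt{L_k}$. Configure the copies of Lemma 4 as follows.

- For $k\ge1$, use the vectors $b_{k,z}$, with $M=2G$ and $\nu_k=\alpha n\sqrt{L_k}/(16S)$. The hint for block $z$ is the mean of $y_0(t)$ over block $z-2$ of group $k$, or $0$ if $z\le2$. The root knows this hint when it chooses $y_{k,z}$.
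- For $k=0$, use the vectors $b_{0,z}-\frac\alpha2y_{0,z}$, with $M=3G$, $\nu=\alpha/4$, and all hints equal to $0$.

Fix $I$ and $u$, and put $Q=\sum_{t\in I}\|y_0(t)-u\|^2$.

**Groups $k\ge1$.** Call block $z$ good if both $z$ and $z-2$ are complete blocks contained in $I$. The good blocks are consecutive. Jensen's inequality gives $2L_k\sum_{z\text{ good}}\|p_z-u\|^2\le Q$. By (4) and Lemma 4 for both copies, the good blocks contribute at most

$$n_k\nu_kQ+48n_kL_kG^2\ln(eT)/\nu_k.$$

At most $8L_k$ rounds of $I$ remain. In each of them, (3) gives $r_k(t,u)\le n_k\nu_k\|y_0(t)-u\|^2+n_kG^2/\nu_k$. Consequently,

$$\sum_{k\ge1}\sum_{t\in I}r_k(t,u)\le\sum_{k\ge1}\Big(2n_k\nu_kQ+\frac{56n_kL_kG^2\ln(eT)}{\nu_k}\Big)\le\frac{\alpha n}8Q+\frac{896G^2S^2}{\alpha n}\ln(eT).\tag{5}$$

**Group $0$.** The summand in Lemma 4 equals $\langle b_{0,z},y_{0,z}-u\rangle-\frac\alpha4\|y_{0,z}-u\|^2$. By (4), the sum of

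$$r_0(t,u)+\tfrac{\alpha n_0}4\|y_0(t)-u\|^2$$

over the complete blocks in $I$ is at most $432n_0L_0G^2\ln(eT)/\alpha$. At most $4L_0$ other rounds remain. By (3) and $\alpha D\le2G$, each contributes at most $5n_0G^2/\alpha$. Since $n_0>n/2$ and $n_0L_0\le2S^2/n$,

$$\sum_{t\in I}r_0(t,u)\le-\frac{\alpha n}8Q+\frac{904G^2S^2}{\alpha n}\ln(eT).\tag{6}$$

Adding (5) and (6) cancels $Q$. For the flat reduction, $S=n\sqrt H$. For the layered run used by learner $i$, Lemma 2 gives $S\le10n\sqrt{\Delta_i}$. ∎

## Appendix F. Proof of Theorem 4

The only property of communication that we use is that $f_{t,j}$ cannot affect the decisions of another learner $o$ before round $t+\delta_{oj}$.

**The instance.** Choose an affine map $q:\mathcal K\to[0,1]$ with $\|\nabla q\|\le2/D$, and points $v_0,v_1\in\mathcal K$ with $q(v_0)=0$ and $q(v_1)=1$. Projection onto a diameter of $\mathcal K$ provides such a map.

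Fix a learner $o$, a number $\lambda>0$, and $N$ disjoint windows of $w$ consecutive rounds. Losses outside the windows are zero. Put

$$\beta=e^{-\lambda}/3,\qquad\mu=\sqrt{\lambda/(24w)}.$$

Each window is independently *flipped* with probability $\beta$. It has its own independent unit-variance Gaussians $\xi_1,\xi_2,\dots$, with mean $-\mu$ if it is flipped and $\mu$ otherwise. If $t$ is the $s$-th round of a window, set

$$f_{t,j}(x)=\frac{GD}{10}\,\mathrm{sign}(\xi_s+\dots+\xi_{s+\delta_{oj}-1})\,q(x),\tag{7}$$

where the sign of an empty sum is zero. These losses are $G/5$-Lipschitz.

The decision $x_o(t)$ depends on the current window only through $\xi_1,\dots,\xi_{s-1}$. Given the type of the window, it is therefore independent of $f_t$. The conditional mean of $f_t$ is $mq$ in an unflipped window and $-mq$ in a flipped one, where

$$m=\frac{GD}{10}\sum_j\Pr\big(|\mathcal N(0,1)|\le\mu\sqrt{\delta_{oj}}\big)\ge\frac{GD}{100}\sum_j\min\Big\{1,\sqrt{\lambda\delta_{oj}/w}\Big\}.\tag{8}$$

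Here we used $\Pr(|\mathcal N(0,1)|\le x)\ge\frac12\min\{1,x\}$.

**Change of measure.** This step follows a standard approach to nonstationary lower bounds (see Garivier and Moulines, 2011). Let $\mathbb E_-$ and $\mathbb E_+$ condition on the current window being flipped and unflipped. The KL divergence between the two laws of $\xi_1,\dots,\xi_{s-1}$ is at most $2w\mu^2=\lambda/12$. The Donsker–Varadhan inequality gives

$$\lambda\,\mathbb E_-q(x_o(t))\le\frac\lambda{12}+\ln\mathbb E_+e^{\lambda q(x_o(t))}\le\frac\lambda{12}+\lambda e^\lambda\,\mathbb E_+q(x_o(t)).$$

Let $q_\pm$ be the average of $\mathbb E_\pm q(x_o(t))$ over all window rounds. Then $q_-\le1/12+e^\lambda q_+$. For any learner $a$, define

$$U=\beta Nwm,\qquad Y_a=\mathbb E\sum_tf_t(x_a(t)),\qquad A_a=\mathbb E\sum_{t\text{ in flipped windows}}\big(f_t(x_a(t))-f_t(v_1)\big).$$

We have $A_o=U(1-q_-)$. Since $1-\beta\ge2\beta e^\lambda$, we also have

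$$Y_o=Nwm\big((1-\beta)q_+-\beta q_-\big)\ge U(q_--1/6).$$

Therefore

$$Y_o\ge-U/6,\qquad A_o+Y_o\ge5U/6.\tag{9}$$

Now take $o=i$ and $W=\mathrm R_i(T,0)\ge0$. The comparator $v_0$ has zero loss, so $Y_i\le W$. Hence (9) implies

$$A_i\ge U/2-2W,\qquad Y_i+U\ge U/2-2W.\tag{10}$$

We apply (10) with two choices of parameters.

**The logarithmic term.** Take $w=\tau$, $N=\lfloor T/\tau\rfloor$, and $\lambda=\frac14\ln(eT/\tau)$. Then $A_i\le\beta N\,\mathrm R_i(\tau,C)$ and $2/(\beta N)\le16(\tau/T)^{3/4}$. By (8) and (10),

$$\mathrm R_i(\tau,C)+16(\tau/T)^{3/4}W\ge\frac{GD}{400}\sum_j\min\Big\{\tau,\sqrt{\delta_{oj}\tau\ln(eT/\tau)}\Big\}.\tag{11}$$

**The path-length term.** Take $\lambda=1$, $M=\min\{\tau,1+\lfloor C/D\rfloor\}$, and $w=\lfloor\tau/M\rfloor$. Place $M$ consecutive windows at the start of each of $\lfloor T/\tau\rfloor$ disjoint intervals of length $\tau$.

Let the comparator be $v_1$ in flipped windows and $v_0$ in the other windows, and keep it unchanged in leftover rounds. Its path-length within each interval is at most $(M-1)D\le C$. Its expected total loss is $-U$. Thus $Y_i+U\le\lfloor T/\tau\rfloor\,\mathrm R_i(\tau,C)$.

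Using $Mw\ge\tau/2$, (8), and (10), we obtain

$$\mathrm R_i(\tau,C)+\frac{4\tau}TW\ge\frac{\beta\tau m}4\ge\frac{GD}{5000}\sum_j\min\Big\{\tau,\sqrt{\delta_{oj}\tau(1+C/D)}\Big\}.\tag{12}$$

The last step uses $M\ge\min\{\tau,(1+C/D)/2\}$ and the fact that nonzero distances are at least one.

The two minima in (11) and (12) sum to at least $\Phi(\delta_{oj})$, which proves the first claim. For the second, (9) gives $Y_i+U\ge5U/6$ directly when $o=i$. So (12) holds with $W$ replaced by zero. ∎

## Appendix G. Proof of Theorem 5

**Invisible perturbations.** We use a resisting-oracle argument in the tradition of Nemirovski and Yudin (1983). Run a deterministic one-gradient algorithm on losses $f_{t,j}$ and record its decisions. Let $\kappa_{t,j}\ge0$ be convex and Lipschitz, with $\kappa_{t,j}(x_j(t))=0$.

At $x_j(t)$, the loss $f_{t,j}+\kappa_{t,j}$ has the same value and admits the same subgradient as $f_{t,j}$. By induction on $t$, the algorithm makes the same decisions on the perturbed losses. Its static regret bound applies to them whenever they satisfy Assumption 1.

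The argument does not depend on how subgradients are chosen at kinks. The perturbation $(\kappa_{t,j}-\epsilon)_+$ vanishes near the query, and letting $\epsilon\to0$ gives the same inequalities.

**A geometric inequality.** Let $u^\pm=\pm(D/2)e_2$, and let $[y,u]$ denote a segment. For all $x,y\in\mathcal K$,

$$\mathrm{dist}(x,[y,u^+])+\mathrm{dist}(x,[y,u^-])\ge\|x-y\|.\tag{13}$$

To see this, put $v=x-y$, and let $p^\pm$ be the projections of $v$ onto the rays $\mathbb R_+(u^\pm-y)$. Since $\langle u^+-y,u^--y\rangle=\|y\|^2-D^2/4\le0$, we have $\langle p^+,p^-\rangle\le0$. Thus

$$s^2:=\|p^+\|^2+\|p^-\|^2=\langle v,p^++p^-\rangle\le\|v\|s.$$

The squared distances from $v$ to the two rays therefore sum to $2\|v\|^2-s^2\ge\|v\|^2$. This implies (13).

**All learners must stay close.** Every learner is at distance at least $H/2$ from one of the two endpoints of a graph diameter. So one endpoint $o$ has at least $n/2$ learners at distance at least $H/2$. In particular,

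$$\sum_j\Phi(\delta_{oj})\ge n\Phi(H)/3.$$

Use the instance (7) for this $o$, with $q(x)=2x^{(1)}/D$. Then $f_t(u^\pm)=0$. For each realization, consider the two perturbations

$$\kappa^\pm_{t,j}(x)=\tfrac{4G}5\,\mathrm{dist}(x,[x_j(t),u^\pm]).$$

The perturbed losses are $G$-Lipschitz and vanish at the corresponding comparator $u^\pm$. Average the two static regret bounds and apply (13). For every learner $a$, this gives

$$\sum_tf_t(x_a(t))+\frac{2G}5\sum_t\sum_j\|x_a(t)-x_j(t)\|\le\bar{\mathrm R}.$$

Put $X=\frac{nG}5\,\mathbb E\sum_t\|x_i(t)-x_o(t)\|$. Adding the cases $a=i$ and $a=o$ and using the triangle inequality gives $Y_i+Y_o+2X\le2\bar{\mathrm R}$.

Since $f_t$ is $nG/5$-Lipschitz, we also have $Y_i\ge Y_o-X$ and $A_i\ge A_o-X$. Hence $X\le2\bar{\mathrm R}-2Y_o$. By (9),

$$Y_i+U\ge3Y_o+U-2\bar{\mathrm R}\ge U/2-2\bar{\mathrm R},\qquad A_i\ge(A_o+Y_o)+Y_o-2\bar{\mathrm R}\ge U/2-2\bar{\mathrm R}.$$

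So (10) holds for learner $i$ with $W=\bar{\mathrm R}$, although the instance was built for $o$. Inequalities (11) and (12) follow as before. Together with $\sum_j\Phi(\delta_{oj})\ge n\Phi(H)/3$, they prove the theorem. ∎

## Appendix H. Proof of Theorem 6

Rescale so that $\mathcal K$ is the unit ball, $\alpha=1$, and $G=8$. Regret in the original units is obtained by multiplying by $G^2/(64\alpha)$.

**Part (a).** Draw $\theta$ from the density $\sqrt H\cos^2(\pi\theta\sqrt H/2)$ on $|\theta|\le H^{-1/2}$. Its Fisher information is $\pi^2H\le10H$. Given $\theta$, draw independent $\xi_t\sim\mathcal N(\theta,1)$ and set

$$f_{t,j}(x)=\tfrac12\|x\|^2-\mathrm{sign}(\xi_t+\dots+\xi_{t+\delta_{ij}-1})\,x^{(1)}.$$

Let $\psi(\theta)$ be the conditional mean of these signs, averaged over $j$. On the support of the prior,

$$\psi'(\theta)=\frac1n\sum_j\sqrt{\frac{2\delta_{ij}}\pi}\,e^{-\theta^2\delta_{ij}/2}\ge\sqrt{\Delta_i/5}.$$

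The decision $x_i(t)$ depends only on $\xi_1,\dots,\xi_{t-1}$ and the algorithm's randomness. Its expected regret in round $t$ against $u=\psi(\theta)e_1$ is therefore $\frac n2\mathbb E\|x_i(t)-u\|^2$.

The van Trees inequality (Gill and Levit, 1995) states that every estimator of $\psi(\theta)$ has Bayes squared error at least $(\mathbb E\psi')^2$ divided by the sum of the sample and prior Fisher informations. It applies here because the model is Gaussian and the prior is smooth and vanishes at its endpoints. The sample information is $t-1$, so

$$\mathrm R_i(\tau,0)\ge\frac{n\Delta_i}{10}\sum_{t=1}^\tau\frac1{t-1+10H}\ge\frac{n\Delta_i}{10}\ln\Big(1+\frac\tau{10H}\Big).$$

**Part (b).** Put $\varepsilon=2^{-k-8}$, so the hypothesis reads $\bar{\mathrm R}\le\varepsilon^4nT$. Choose $o$ as in Appendix G. The set $F=\{j:\delta_{oj}\ge H'\}$ has at least $n/2$ members.

Draw an independent fair sign for each block of $H'$ rounds, and let $\sigma_t$ be the sign of the block containing $t$. Set

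$$f_{t,j}(x)=\tfrac12\|x\|^2+2\sigma_t\mathbf 1[j\in F]\,x^{(1)}.$$

These losses are $3$-Lipschitz, so we may add $4$-Lipschitz invisible perturbations. Let $p_j(t)=|x_j^{(1)}(t)|$, $\bar p_j=\frac1T\sum_t\mathbb E\,p_j(t)$, and $\bar p=\frac1n\sum_j\bar p_j$.

First, $x_o(t)$ is independent of $\sigma_t$, so $\mathbb Ef_t(x_o(t))=\frac n2\mathbb E\|x_o(t)\|^2\ge0$. Comparing with $0$ and using Jensen's inequality gives

$$\frac1T\sum_t\mathbb E\|x_o(t)\|\le\sqrt2\,\varepsilon^2.$$

Second, add the perturbation $4\,\mathrm{dist}(x,[x_j(t),\varepsilon e_2])$. The triangle with vertices $0$, $x_j(t)$, and $\varepsilon e_2$ has area at least $\varepsilon p_j(t)/2$. Its side opposite $0$ has length at most $2$. Hence that side is at distance at least $\varepsilon p_j(t)/2$ from $0$, and at least $\varepsilon p_j(t)/2-\|x_o(t)\|$ from $x_o(t)$. The regret of $o$ against $\varepsilon e_2$ now yields

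$$\varepsilon^4\ge2\varepsilon\bar p-4\sqrt2\,\varepsilon^2-\varepsilon^2/2,\qquad\text{so}\quad\bar p\le4\varepsilon.$$

Third, add instead the perturbation $4(|x^{(1)}|-p_j(t))_+$, which vanishes at $0$. The perturbed loss of learner $i$ in round $t$ is at least $-2np_i(t)+4\sum_j(p_i(t)-p_j(t))$. Comparing with $0$ gives $\varepsilon^4\ge2\bar p_i-4\bar p$. Thus $\bar p_i\le9\varepsilon$.

Finally, return to the unperturbed losses. Group the blocks into $N=\lfloor T/(kH')\rfloor$ windows of $k$ blocks each. With probability $2^{-k}$, all signs in a given window are negative. In each round of such a window, the regret of $i$ against $e_1$ is at least $n(1/2-2p_i(t))$. Summing over these windows and taking expectations,

$$2^{-k}N\,\mathrm R_i(kH',0)\ge2^{-k}N\,\frac{nkH'}2-18\varepsilon nT.$$

Since $T\le2NkH'$, we obtain

$$\mathrm R_i(kH',0)\ge nkH'\Big(\frac12-\frac{36}{256}\Big)\ge\frac{nkH}8.$$

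Restoring the original units proves both parts. ∎
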